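# Counting the Storms of a Cox Extremal Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many storms contribute to a Cox extremal process. For Gaussian storms on the line and in the plane, we prove that every non-constant stationary intensity process pushes the expected number in each convex window strictly below that of the max-stable Smith process. In arbitrary dimension, the Smith process maximizes the density of contributing storms up to a factor $e$. For shapes $\exp(-\|t\|^\alpha)$ with $\alpha>2$, no upper bound exists.

*Keywords:* Cox extremal process; extremal functions; Gaussian isoperimetric function; Laguerre tessellation; lift zonoid; Smith process

*2020 MSC:* Primary 60G70, 60D05; Secondary 60G55, 60E15

## 1 Introduction

A moving maxima process is the upper envelope of a Poisson family of storms. Dirrler, Schlather and Strokorb (2016) let the storm centres follow a random intensity $\Psi$ and called the envelope a Cox extremal process. Their estimators use the centres of the storms that reach the envelope, that is, of the extremal functions in the sense of Dombry and Eyi-Minko (2013). The number of these storms is therefore the sample size of the method. It is not clear how this number responds to $\Psi$. Multiplying $\Psi$ by a constant has no effect, while spatial variation gains storms in some places and loses them in others.

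For constant $\Psi$ and Gaussian storms, the model is that of Smith (1990), and much is known. The regions dominated by individual storms form a Laguerre tessellation (Dombry and Kabluchko, 2018), whose face intensities follow from Gusakova, Kabluchko and Thäle (2022). Fluctuations of the number of cells are studied by Calka and Yukich (2015) and Bhattacharjee and Gusakova (2025), and other weight distributions by Lautensack and Zuyev (2008) and Gusakova and in Wolde-Lübke (2024). In these tessellations the centres are spatially homogeneous Poisson points. We know of no earlier comparison with a random intensity.

The aim of this article is to show that the Smith process solves an extremal problem. In the plane, for every stationary $\Psi$ and every convex body $K$,
$$
\mathbb E\,\#\{\text{storms contributing on }K\}\le 1+\frac{\operatorname{perimeter}(K)}{2\sqrt\pi}+\frac{\operatorname{area}(K)}{2\sqrt3},
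$$
with equality exactly when $\Psi$ is constant in space. The closest result in spirit is that ellipsoids maximize the expected number of vertices of a uniform random polytope (Efron, 1965; Groemer, 1974). That result rests on Steiner symmetrization. The proof here uses a maximum principle for quantile functions instead.

Section 2 fixes the model. Section 3 contains the sharp inequality, Section 4 a bound in all dimensions, and Section 5 the role of the storm shape. Open cases are listed in Section 6. All proofs are given in Appendix A.

## 2 Model specification

**Cox extremal processes.** Let the shape $X:\mathbb R^d\to(0,\infty)$ be continuous, with $\int\sup_{t\in K}X(t-s)\,ds<\infty$ for compact $K$. An *intensity process* is a stationary, sample-continuous, strictly positive random field $\Psi$ with $\mathbb E\Psi(o)<\infty$, where $o$ is the origin. We call $\Psi$ *constant* if almost surely $\Psi(s)=\Psi(o)$ for all $s$.

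Given $\Psi$, let $(s_i,u_i)$ be the points of a Poisson process with intensity $\Psi(s)\,ds\,u^{-2}du$, and set
$$
Y(t)=\bigvee_i u_iX(t-s_i),\qquad f(t)=\int X(t-s)\Psi(s)\,ds .
$$
Almost surely, both fields are positive and continuous, and $Y$ is locally a maximum of finitely many storms (see Dirrler et al., 2016, Lemmas 2 and 4). Given $\Psi$, the ratio $f(t)/Y(t)$ is standard exponential.

**Contributing storms.** The *cell* of storm $i$ is $C_i=\{t:u_iX(t-s_i)=Y(t)\}$. The number of storms contributing on a compact set $K$ is
$$
N_K=\#\{i:C_i\cap K\ne\emptyset\},
$$
the total mass of the point process $N_K^Y$ of Dirrler et al. (2016). The densities of contributing storms and of *peaks*, meaning storms that are visible at their own centre, are
$$
\lambda(\Psi)=\mathbb E\,\#\{i:s_i\in[0,1]^d,\ C_i\neq\emptyset\},\qquad
\lambda_0(\Psi)=\mathbb E\,\#\{i:s_i\in[0,1]^d\cap C_i\}.
$$
The max-stable values are $\lambda(1)$ and $\lambda_0(1)$. The following formulae are standard applications of the Mecke equation; compare Dombry and Kabluchko (2018, Theorem 3).

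**Lemma 1 (Intensity formulae).** *We have*
$$
\lambda_0(\Psi)=\mathbb E\Big[\Psi(o)\frac{X(o)}{f(o)}\Big],\qquad
\lambda(\Psi)=\mathbb E\Big[\Psi(o)\sup_t\frac{X(t)}{Y(t)}\Big]\ \ge\ \sigma(\Psi):=\mathbb E\Big[\Psi(o)\sup_t\frac{X(t)}{f(t)}\Big].
$$

## 3 Gaussian storms on lines and planes

In this section and the next, $X=\varphi$ is the standard normal density on $\mathbb R^d$. The function $\log(u_i\varphi(t-s_i))+\|t\|^2/2$ is affine in $t$, so the cells are convex.

**The law of the dominant centre.** Given $\Psi$, the centre of the storm that dominates at $t$ has distribution
$$
P_t(ds)=p_t(s)\,ds,\qquad p_t(s)=\frac{\varphi(t-s)\Psi(s)}{f(t)}.
$$
These laws form an exponential family, since $P_t(ds)\propto e^{\langle t,s\rangle}P_o(ds)$. We write $E_t$ for expectation over independent $S,S_0,S_1,\ldots\sim P_t$ with $\Psi$ held fixed.

For a unit vector $\theta$, let $Q_{t,\theta}$ be the quantile function of $\langle S,\theta\rangle$ under $P_t$, and put
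$$
I_{t,\theta}(p)=\int_p^1\big(Q_{t,\theta}(q)-E_t\langle S,\theta\rangle\big)\,dq,\qquad 0\le p\le1 .
$$
This function is concave and vanishes at $0$ and $1$. For $x_0,\dots,x_k\in\mathbb R^k$, let $D(x_0,\dots,x_k)$ be the determinant with rows $(1,x_j)$. For a two-dimensional linear subspace $L\cong\mathbb R^2$ with orthogonal projection $\Pi$, set
$$
a(\theta)=2\,\mathbb E\int_0^1I_{o,\theta}(p)\,dp,\qquad
v(L)=\tfrac13\,\mathbb E\,E_o\big|D(\Pi S_0,\Pi S_1,\Pi S_2)\big| .
$$
For a segment $K$, let $V_1(K)$ be its length and $V_2(K)=0$. For a two-dimensional compact convex set, let $V_1(K)$ be half its perimeter and $V_2(K)$ its area.

**Lemma 2 (Expected number of storms).** *If $K$ is a segment with direction $\theta$, then $\mathbb EN_K=1+a(\theta)V_1(K)$. If $K$ is a two-dimensional compact convex set parallel to $L$, and $\theta(x)$ is the unit tangent of its relative boundary $\partial K$, then*
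$$
\mathbb EN_K=1+\frac12\int_{\partial K}a(\theta(x))\,dx+\frac12\,v(L)V_2(K).
$$

**Remark 3.** No bound holds conditionally on $\Psi$. For $d=1$ and the deterministic intensity $\exp(\gamma s+\beta s^2/2)$ with $\beta<1$, each $P_t$ is normal with variance $1/(1-\beta)$. The density of cell boundaries is then $(\pi(1-\beta))^{-1/2}$, which ignores the trend $\gamma$ and can be arbitrarily large.

Under stationarity the variance of $P_t$ has mean one, but this does not give the sharp constant. At a given variance, the uniform law has a larger value of $\int I$ than the normal law, and a variance bound yields only $1/\sqrt3$ in place of $1/\sqrt\pi$.

**Comparison with the normal law.** Let $\phi$ and $\Phi$ be the univariate standard normal density and distribution function. For constant $\Psi$, the function $I_{t,\theta}$ is the Gaussian isoperimetric function $g=\phi\circ\Phi^{-1}$. It satisfies $gg''=-1$, the identity used in Bobkov's (1997) proof of Gaussian isoperimetry. Our key observation is that stationarity forces $\mathbb E[II'']=-1$, in a weak sense, for *every* intensity process. A maximum principle then gives the following bound.

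**Proposition 4 (Gaussian domination).** *For every intensity process and every unit vector $\theta$,*
$$
\mathbb E\,I_{o,\theta}(p)^2\le g(p)^2,\qquad 0\le p\le 1 .
$$
*If equality holds for all $p$, then almost surely $\langle S,\theta\rangle$ is normal with variance one under $P_o$.*

The main result follows from this bound, because $a(\theta)$ is linear in $I$ and $v(L)$ is controlled by $I^2$.

**Theorem 5 (Extremality of the Smith process).** *Let $X=\varphi$ and let $\Psi$ be an intensity process on $\mathbb R^d$.*

1. *For every compact convex $K\subset\mathbb R^d$ of dimension one or two,*
$$
\mathbb EN_K\le1+\frac{V_1(K)}{\sqrt\pi}+\frac{V_2(K)}{2\sqrt3}.\tag{3.1}
$$
*Equality holds if $\Psi$ is constant. When $\dim K=d$, it holds only in that case.*

2. *We have $\lambda(\Psi)\le1/\sqrt\pi$ for $d=1$ and $\lambda(\Psi)\le1/(2\sqrt3)$ for $d=2$. Equality holds if and only if $\Psi$ is constant.*

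**Remark 6.** The simulation study of Dirrler et al. (2016) uses $X=\varphi$ on $[-5,5]^2$. By (3.1), fewer than $41.2$ storms contribute there on average, whatever the law of $\Psi$. Every non-constant log Gaussian intensity gives strictly fewer than the Smith process.

## 4 Gaussian storms in arbitrary dimension

Since $\sigma(\Psi)=\mathbb E\sup_tp_t(o)$, this quantity is the maximum likelihood integral of Shtarkov (1987) for the family $(P_t)$, taken per unit volume. It admits a sharp bound in every dimension.

**Proposition 7 (Maximum likelihood bound).** *For $X=\varphi$ and every intensity process, $\sigma(\Psi)\le\sigma(1)=(2\pi)^{-d/2}$.*

The two suprema in Lemma 1 differ in mean by at most a factor $d+1$. For the Smith process, this comparison loses less than a factor $e$.

**Theorem 8 (Bound in all dimensions).** *For $X=\varphi$, every $d\ge1$ and every intensity process,*
$$
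\lambda(\Psi)\le(d+1)(2\pi)^{-d/2}\le e^{d/(d+1)}\,\lambda(1).
$$

## 5 Other storm profiles

**Peaks.** The expression for $\lambda_0$ in Lemma 1 is a stationary version of the diversity of order zero, whose maximization over finite sets was settled by Leinster and Meckes (2016). The next statement is a counterpart of their result for positive definite similarities. We include a direct proof.

**Proposition 9 (Density of peaks).** *Let $X$ be symmetric. Then $\lambda_0(\Psi)\le\lambda_0(1)$ for all intensity processes if and only if $X$ is positive definite.*

**Contributing storms.** The Gaussian shape lies at the edge of the range in which a universal bound is possible.

**Theorem 10 (Powered exponential shapes).** *Let $X(t)=\exp(-\|t\|^\alpha)$ and $d\ge1$.*

1. *If $0<\alpha\le1$, then $\lambda(\Psi)\le\lambda(1)=1/\int X$ for every intensity process.*
2. *If $\alpha>2$, then $\lambda(1)<\infty$, but $\lambda(\Psi)$ is unbounded over log Gaussian intensity processes.*

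## 6 Discussion

For Gaussian storms in the plane, Theorem 5 shows that random effects in the intensity always cost storms. The loss is strict and occurs in every convex window, with no mixing assumption and no moment beyond the first. Theorem 10 shows that the shape matters, since profiles that decay faster than the Gaussian one can gain arbitrarily many storms.

Two cases remain open. First, we conjecture that $\lambda(\Psi)\le\lambda(1)$ for Gaussian storms also when $d\ge3$, but we have proved this only up to the factor in Theorem 8. The planar argument does not extend. Proposition 4 controls only second moments, and in higher dimensions the number of vertices no longer determines the number of cells. Second, for $1<\alpha<2$ our results bound the density of peaks, but not that of all contributing storms.

## A Appendix

### A.1 Preliminaries

We use the univariate and multivariate Mecke equations (Last and Penrose, 2018, Chapter 4), always conditionally on $\Psi$. We write $|\cdot|$ for volume and $B_r$ for the ball of radius $r$ about $o$.

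A measurable function $M(s,s')\ge0$ of $(\Psi,s,s')$ is *invariant* if it is unchanged when all three arguments are shifted together. Then $\mathbb EM(o,s)=\mathbb EM(-s,o)$, which gives the mass transport identity
$$
\mathbb E\int M(o,s)\,ds=\mathbb E\int M(s,o)\,ds.\tag{A.1}
$$
Campbell's formula for the stationary process of centres, marked with their cells, gives
$$
\mathbb EN_K=\mathbb E\sum_{i:\,s_i\in[0,1]^d,\ C_i\ne\emptyset}|K\oplus(-C_i)|.\tag{A.2}
$$

We also use the following fact (Vitale, 1991; Koshevoy and Mosler, 1998). If $S,S_0,S_1,S_2$ are i.i.d. integrable vectors in $\mathbb R^2$, the *lift zonoid*
$$
\hat Z=\{E[(1,S)\chi(S)]:\ \chi:\mathbb R^2\to[0,1]\text{ measurable}\}
$$
is a compact convex set of volume
$$
|\hat Z|=\tfrac16E|D(S_0,S_1,S_2)|.\tag{A.3}
$$

### A.2 Proofs

#### A.2.1 Proofs for Section 2

*Proof of Lemma 1.* Put $b(s)=\sup_tX(t-s)/Y(t)$. A storm added at $(s,u)$ contributes if $1/u<b(s)$, and it does not if $1/u>b(s)$. Since $\int u^{-2}\mathbf 1\{1/u<b\}\,du=b$, the Mecke equation and stationarity give $\lambda(\Psi)=\mathbb E[\Psi(o)b(o)]$. The same argument with $X(o)/Y(s)$ in place of $b(s)$ gives $\lambda_0(\Psi)=\mathbb E[\Psi(o)X(o)/Y(o)]$.

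Finally, $\mathbb E[1/Y(t)\mid\Psi]=1/f(t)$. This yields the formula for $\lambda_0$ and, on moving the supremum outside the conditional expectation, the inequality $\lambda\ge\sigma$. ∎

#### A.2.2 Proofs for Section 3

We first count the points where several storms tie. Computations of this type are standard for Poisson–Laguerre tessellations; see Gusakova, Kabluchko and Thäle (2022).

**Lemma 11 (Ties).** *Let $X=\varphi$, let $c:\mathbb R^k\to\mathbb R^d$ be Lipschitz with derivative $c'$, and let $U\subset\mathbb R^k$ be a Borel set. Almost surely, no point $c(r)$ lies in $k+2$ cells. Moreover, let $H\ge0$ be measurable and symmetric in its last $k+1$ arguments. Then*
$$
\mathbb E\Big[\sum H\Big(r,\frac{f(c(r))}{Y(c(r))},s_{i_0},\dots,s_{i_k}\Big)\,\Big|\,\Psi\Big]
=\frac1{k+1}\int_UE_{c(r)}\Big[\big|D\big((c'(r)^\top S_j)_{j=0}^k\big)\big|\,H(r,\Gamma,S_0,\dots,S_k)\Big]dr .
$$
*The sum runs over all $r\in U$ and $i_0<\dots<i_k$ with $c(r)\in C_{i_0}\cap\dots\cap C_{i_k}$. The variable $\Gamma$ is independent of the $S_j$ and gamma distributed with shape $k+1$ and scale one.*

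*Proof.* Fix centres $s_0,\dots,s_k$. The storms take a common value $y$ at $c(r)$ exactly when
$$
\log u_j=\log y-\log\varphi(c(r)-s_j),\qquad j=0,\dots,k .
$$
The map $(\log y,r)\mapsto(\log u_j)_j$ is locally Lipschitz, with absolute Jacobian $|D((c'(r)^\top s_j)_j)|$. The corresponding map for $k+2$ storms has a null range in $\mathbb R^{k+2}$, which proves the first claim.

The remaining storms stay below $y$ at $c(r)$ with probability $e^{-z}$, where $z=f(c(r))/y$. Furthermore,
$$
\Psi(s_j)\,ds_j\,u_j^{-2}du_j=z\,P_{c(r)}(ds_j)\,d\log u_j .
$$
By the multivariate Mecke equation and the area formula, the conditional expectation equals
$$
\frac1{(k+1)!}\int_U\int_0^\infty z^{k}e^{-z}\,E_{c(r)}\big[|D|\,H(r,z,S_0,\dots,S_k)\big]\,dz\,dr .
$$
This is the assertion. ∎

*Proof of Lemma 2.* For i.i.d. variables $R,R'$ with quantile function $Q$ and associated function $I$,
$$
\tfrac12E|R-R'|=\int_0^1(2q-1)Q(q)\,dq=2\int_0^1I(p)\,dp .
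$$
Hence, by Lemma 11 and stationarity, double ties along a curve with unit tangent $\theta$ have mean density $a(\theta)$. Likewise, triple ties in a plane parallel to $L$ have mean density $v(L)$. For a segment, $N_K$ is one more than the number of ties, which proves the first formula.

Now let $\dim K=2$, and work in the affine hull of $K$. The following hold almost surely:

- no point lies in four cells, and no point of $\partial K$ lies in three;
- the projections of any three centres are affinely independent;
- no line on which two storms are equal is a supporting line of $K$.

Let $n_3$ be the number of triple ties in $K$, let $n_2$ be the number of double ties on $\partial K$, and let $m$ be the number of non-empty sets $C_i\cap C_j\cap K$ with $i<j$. Each such set is a non-degenerate segment whose endpoints are ties of these two kinds. A triple tie is an endpoint of three segments, and a boundary tie is an endpoint of one. Thus $2m=3n_3+n_2$.

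The compact convex sets $C_i\cap K$ cover $K$, so inclusion–exclusion for the Euler characteristic gives $1=N_K-m+n_3$. Therefore $N_K=1+(n_2+n_3)/2$, and we take expectations. ∎

The next lemma needs no integrability assumption.

**Lemma 12 (Mean slope).** *Let $A$ be a non-decreasing, continuously differentiable process on $\mathbb R$ such that $A(r)-cr$ is stationary for some constant $c\ge0$. Then $\mathbb EA'(0)=c$.*

*Proof.* Let $Z(r)=A(r)-cr$ and $\Delta=Z(1)-Z(0)\ge-c$. Let $\Delta_n$ be the same difference after truncating $Z$ to $[-n,n]$. Then $\mathbb E\Delta_n=0$ and $\Delta_n^\pm\uparrow\Delta^\pm$, so $\mathbb E\Delta^+=\mathbb E\Delta^-\le c$. Hence $c=\mathbb E\int_0^1A'(r)\,dr=\mathbb EA'(0)$. ∎

*Proof of Proposition 4.* Let $R=\langle S,\theta\rangle$. Write $F_r$, $Q_r$, $I_r$ and $m_r$ for its distribution function, quantile function, function $I$ and mean under $P_{r\theta}$. We omit the index when $r=0$. The law of $R-r$ under $P_{r\theta}$ is a stationary process in $r$. Since the family is exponential,
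$$
\partial_rm_r=\operatorname{Var}_{r\theta}R,\qquad
\partial_rF_r(x)=-\operatorname{Cov}_{r\theta}(R,\mathbf 1\{R>x\})=-I_r(F_r(x)).\tag{A.4}
$$
Lemma 12 gives $\mathbb E\operatorname{Var}_oR=1$, and the Cauchy–Schwarz inequality gives $I(p)^2\le p(1-p)\operatorname{Var}_oR$. Hence $J(p)=(\mathbb EI(p)^2)^{1/2}$ is finite and continuous on $[0,1]$, with $J(0)=J(1)=0$.

*Step 1: an identity from stationarity.* Fix $p\in(0,1)$, put $\delta=\min(p,1-p)$, and let $0<h<\delta$. Set $w(q)=(h-|q-p|)_+$ and $\chi(q)=\int_0^qw$, so that $\chi(1)=h^2$. Consider
$$
A(r)=\int_0^1w(q)Q_r(q)\,dq=\int_{\mathbb R}\big[h^2\mathbf 1\{x>0\}-\chi(F_r(x))\big]\,dx .
$$
For $r$ in a bounded set, the last integrand vanishes outside a bounded set of $x$. By (A.4), $A$ is continuously differentiable, with
$$
A'(r)=\int w(F_r(x))\,I_r(F_r(x))\,dx\ge0 .
$$
As $A(r)-h^2r$ is stationary, Lemma 12 yields
$$
\mathbb E\int w(F(x))\,I(F(x))\,dx=h^2.\tag{A.5}
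$$

*Step 2: second differences.* By the definition of $I$ and Fubini's theorem,
$$
2I(p)-I(p+h)-I(p-h)=\int_0^h\big[Q(p+y)-Q(p-y)\big]\,dy=\int w(F(x))\,dx .
$$
Since $I$ is concave and non-negative, $I(q)\ge(1-h/\delta)I(p)$ whenever $|q-p|\le h$. Together with (A.5), this gives
$$
\mathbb E\big[I(p)\big(2I(p)-I(p+h)-I(p-h)\big)\big]\le\frac{h^2}{1-h/\delta}.\tag{A.6}
$$

*Step 3: maximum principle.* We have $\mathbb E[I(p)I(p\pm h)]\le J(p)J(p\pm h)$, so (A.6) implies
$$
J(p)\big(2J(p)-J(p+h)-J(p-h)\big)\le h^2+O(h^3).
$$
Suppose that $J-g$ has a positive maximum. It is attained at some $p\in(0,1)$, and there
$$
2J(p)-J(p+h)-J(p-h)\ge2g(p)-g(p+h)-g(p-h)=\frac{h^2}{g(p)}+O(h^3),
$$
because $gg''=-1$. Letting $h\downarrow0$ gives $J(p)\le g(p)$, a contradiction. Hence $J\le g$.

*Step 4: equality.* Suppose that $J=g$. Then $\eta(p)=I(p)/g(p)$ is a unit vector in $L^2(\mathbb P)$ for every $p\in(0,1)$. The left-hand side of (A.6) equals
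$$
h^2+O(h^3)+\frac{g(p)}2\sum_\pm g(p\pm h)\,\|\eta(p\pm h)-\eta(p)\|_{L^2}^2 .
$$
It follows that $\|\eta(p\pm h)-\eta(p)\|_{L^2}=O(h^{3/2})$. Thus $\eta$ has derivative zero and is constant.

By continuity, almost surely $I=\kappa g$ on $[0,1]$ for a random $\kappa>0$. Differentiating gives $Q=m+\kappa\Phi^{-1}$, so $R$ is normal with variance $\kappa^2$ under $P_o$. Exponential tilting then gives $m_r=m+\kappa^2r$. Since $m_r-r$ is stationary, $\kappa=1$ almost surely. ∎

*Proof of Theorem 5.* Substituting $p=\Phi(z)$ gives
$$
\int_0^1g=\int\phi^2=\frac1{2\sqrt\pi},\qquad\int_0^1g^2=\int\phi^3=\frac1{2\pi\sqrt3}.
$$
By Proposition 4 and Jensen's inequality, $a(\theta)\le1/\sqrt\pi$.

To bound $v(L)$, let $\hat Z$ be the lift zonoid of $\Pi S$ under $P_o$. Consider its section at first coordinate $1-p$, translated by $-(1-p)E_o\Pi S$. In a direction $\theta\in L$, the support function of this section is
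$$
\sup\big\{E_o[\langle S-E_oS,\theta\rangle\chi(\Pi S)]:\ 0\le\chi\le1,\ E_o\chi(\Pi S)=1-p\big\}=I_{o,\theta}(p),
$$
since the supremum is attained by the indicator of an upper tail of $\langle S,\theta\rangle$.

A planar compact convex set with support function $\ell$ has area $\frac12\int_0^{2\pi}(\ell^2-\ell'^2)\le\frac12\int_0^{2\pi}\ell^2$. Identifying directions in $L$ with angles, we obtain from (A.3) and Proposition 4 that
$$
v(L)=2\,\mathbb E|\hat Z|\le\int_0^{2\pi}\!\!\int_0^1\mathbb EI_{o,\theta}(p)^2\,dp\,d\theta\le2\pi\int_0^1g^2=\frac1{\sqrt3}.\tag{A.7}
$$
Lemma 2 now gives (3.1). If $\Psi$ is constant, then $I_{o,\theta}=g$ and all sections are discs, so every inequality above is an equality.

Next let $d\le2$. Since $\mathbb EN_{B_1}<\infty$, formula (A.2) shows that the cells are almost surely bounded. For a non-empty bounded convex set $C$, the ratio $|B_r\oplus(-C)|/|B_r|$ decreases to $1$ as $r\to\infty$. Dominated convergence in (A.2) gives
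$$
\lambda(\Psi)=\lim_{r\to\infty}\frac{\mathbb EN_{B_r}}{|B_r|}.
$$
By Lemma 2, the limit is $a(1)$ for $d=1$ and $v(\mathbb R^2)/2$ for $d=2$. This proves the bounds in part 2.

Finally, suppose that equality holds in part 2, or in part 1 with $\dim K=d$. Then $a(1)=1/\sqrt\pi$ if $d=1$, and $v(\mathbb R^2)=1/\sqrt3$ if $d=2$. Using (A.7) when $d=2$, and the continuity of $J$, we find that equality holds in Proposition 4 for all $p$ and a dense set of directions.

Almost surely, the projections of $P_o$ in a countable dense set of directions are therefore normal with variance one. By continuity of its characteristic function, $P_o$ is normal with identity covariance matrix and some mean $\mu$. This means that $\Psi(s)=\Psi(o)e^{\langle\mu,s\rangle}$. As $\Psi(ns)$ has the law of $\Psi(o)$ for every $n$, we must have $\mu=o$. ∎

#### A.2.3 Proofs for Section 4

**Lemma 13 (Symmetrization).** *Let $\rho\ge0$ be a field determined by $\Psi$ and commuting with shifts. Let $r(s,s')\ge0$ be invariant, with $\int r(o,s)\rho(s)\,ds\le1$. Then*
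$$
\mathbb E\rho(o)\ge\mathbb E\int\rho(o)\rho(s)\sqrt{r(o,s)r(s,o)}\,ds .
$$

*Proof.* We have $\mathbb E\rho(o)\ge\mathbb E\int\rho(o)\rho(s)r(o,s)\,ds$. By (A.1), the right-hand side is unchanged if $r(o,s)$ is replaced by $r(s,o)$. Average the two expressions and use the inequality of arithmetic and geometric means. ∎

*Proof of Proposition 7.* The function $t\mapsto\log p_t(s)$ is strictly concave. It tends to $-\infty$ as $\|t\|\to\infty$, because $P_o$ has full support. Let $\tau(s)$ be its maximizer, and put
$$
\rho(s)=p_{\tau(s)}(s),\qquad r(s,s')=\frac{p_{\tau(s)}(s')}{\rho(s')} .
$$
Then $\mathbb E\rho(o)=\sigma(\Psi)$ and $\int r(s,s')\rho(s')\,ds'=1$.

In the product $r(s,s')r(s',s)$, the factors $\Psi$ and $f$ cancel. With the change of variables $x(s)=(s+\tau(s))/2$, familiar from Minty (1962), we get
$$
r(s,s')r(s',s)=e^{-\langle\tau(s)-\tau(s'),\,s-s'\rangle}\ge e^{-\|x(s)-x(s')\|^2}.
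$$
Let $\rho_n=\min(\rho,n)$ and $k(y)=(2/\pi)^{d/4}e^{-\|y\|^2}$. Then
$$
\int k(y-x)k(y-x')\,dy=e^{-\|x-x'\|^2/2},\qquad\int k=(2\pi)^{d/4}.
$$
Define $Z(y)=\int k(y-x(s))\rho_n(s)\,ds$. By (A.1), $\mathbb EZ(o)=(2\pi)^{d/4}\,\mathbb E\rho_n(o)$. Applying Lemma 13 to $\rho_n$, and then (A.1) once more, gives
$$
\mathbb E\rho_n(o)\ge\mathbb E\int\rho_n(o)\,k(y-x(o))\,Z(y)\,dy=\mathbb EZ(o)^2\ge(2\pi)^{d/2}\big(\mathbb E\rho_n(o)\big)^2 .
$$
Hence $\mathbb E\rho_n(o)\le(2\pi)^{-d/2}$, and we let $n\to\infty$. For $\Psi\equiv1$ we have $f\equiv1$, so $\sigma(1)=\varphi(o)=(2\pi)^{-d/2}$. ∎

*Proof of Theorem 8.* Write $n=d+1$. The function
$$
t\mapsto\log\frac{Y(t)}{\varphi(t)}=\bigvee_i\Big(\log u_i-\tfrac12\|s_i\|^2+\langle t,s_i\rangle\Big)
$$
is convex and piecewise affine. It tends to infinity as $\|t\|\to\infty$, since the centres are dense. A point $t$ minimizes it if and only if $o\in\operatorname{conv}\{s_i:t\in C_i\}$.

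Almost surely, $o$ lies in the affine hull of no $d$ centres, and no $d+2$ storms tie. So exactly $n$ storms tie at a minimizer, and their simplex contains $o$ in its interior. In particular, the minimizer $T$ is unique.

Apply Lemma 11 with $c$ the identity and with $H$ containing the factor $\mathbf 1\{o\in\operatorname{conv}(s_0,\dots,s_d)\}$. It shows that, given $\Psi$, the ratio $f(T)/Y(T)$ is gamma distributed with mean $n$ and independent of $T$. It also shows that $T$ has conditional density
$$
t\mapsto\frac1n\,E_t\big[|D(S_0,\dots,S_d)|\,\mathbf 1\{o\in\operatorname{conv}(S_0,\dots,S_d)\}\big].\tag{A.8}
$$
By Lemma 1 and Proposition 7,
$$
\lambda(\Psi)=\mathbb E\Big[\Psi(o)\frac{\varphi(T)}{Y(T)}\Big]=n\,\mathbb E\Big[\Psi(o)\frac{\varphi(T)}{f(T)}\Big]\le n\,\sigma(\Psi)\le n(2\pi)^{-d/2}.\tag{A.9}
$$

Now take $\Psi\equiv1$, and let $G_0,\dots,G_d$ be independent standard normal vectors with average $\bar G$. The volume of their simplex is $|D|/d!$. By (A.8), $-T$ is distributed as a uniform point of this simplex, after the law of the vertices has been reweighted by $D^2/n!$.

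The barycentric coordinates of a uniform point have means $1/n$ and covariances $(\delta_{jl}-1/n)/(n(n+1))$. Given the vertices, its expected squared norm is therefore
$$
\|\bar G\|^2+\frac1{n(n+1)}\sum_j\|G_j-\bar G\|^2 .
$$
The vector $(G_j-\bar G)_j$ is standard normal in a space of dimension $d^2$ and is independent of $\bar G$. The weight $D^2$ is a homogeneous function of degree $2d$ of this vector. After reweighting, the sum is thus chi-squared with $d^2+2d=d(n+1)$ degrees of freedom, while $\|\bar G\|^2$ still has mean $d/n$. Hence $\mathbb E\|T\|^2=2d/n$. By (A.9) and Jensen's inequality,
$$
\lambda(1)=n\,\mathbb E\varphi(T)\ge n(2\pi)^{-d/2}e^{-d/n}.\qquad∎
$$

#### A.2.4 Proofs for Section 5

*Proof of Proposition 9.* Let $X$ be positive definite. Put $\rho=\Psi/f$, $\rho_n=\min(\rho,n)$ and $r(s,s')=X(s-s')f(s')/f(s)$. Then $\int r(o,s)\rho(s)\,ds=1$ and $r(o,s)r(s,o)=X(s)^2$. Lemma 13 gives
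$$
\mathbb E\rho_n(o)\ge\int X(s)\,\mathbb E[\rho_n(o)\rho_n(s)]\,ds\ge\big(\mathbb E\rho_n(o)\big)^2\int X .
$$
For the second inequality, note that the integral of $X$ against the covariance function of $\rho_n$ equals the integral of the Fourier transform $\hat X\ge0$ against the spectral measure. Letting $n\to\infty$, we obtain $\lambda_0(\Psi)\le X(o)/\int X=\lambda_0(1)$.

If $X$ is not positive definite, choose $\omega$ with $\beta=\hat X(\omega)/\hat X(o)<0$. Let $\Psi(s)=1+\varepsilon\cos(\langle\omega,s\rangle+U)$, with $U$ uniform on $[0,2\pi]$. For small $\varepsilon>0$,
$$
\frac{\lambda_0(\Psi)}{\lambda_0(1)}=\mathbb E\,\frac{1+\varepsilon\cos U}{1+\beta\varepsilon\cos U}=1+\frac{\beta(\beta-1)}2\varepsilon^2+O(\varepsilon^3)>1.\qquad∎
$$

*Proof of Theorem 10.* 1. For $\alpha\le1$, the triangle inequality for the metric $\|s-t\|^\alpha$ gives $X(t-s_j)\ge X(t-s_i)X(s_i-s_j)$. If storm $j$ exceeds storm $i$ at $s_i$, it therefore exceeds it everywhere. Thus $\lambda=\lambda_0$. Since $X$ is positive definite, Proposition 9 applies.

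2. Let $K=[0,1]^d$ and $\Psi\equiv1$. We have $\inf_KY\ge\bigvee_iu_i\inf_{t\in K}X(t-s_i)$, and the right-hand side is a Fréchet variable. By (A.2) and the Mecke equation,
$$
\lambda(1)\le\mathbb EN_K\le\frac{\int\sup_{t\in K}X(t-s)\,ds}{\int\inf_{t\in K}X(t-s)\,ds}<\infty .
$$

Next, let $\xi,\xi'$ be independent standard normal variables, and let $e_1$ be the first unit vector. For $b,\varepsilon>0$, consider $\Psi=e^W$ with the stationary Gaussian field
$$
W(s)=\frac b\varepsilon\big(\xi\sin\langle\varepsilon e_1,s\rangle+\xi'\cos\langle\varepsilon e_1,s\rangle\big).
$$
Put $V(x)=\|x\|^\alpha$, and let $t$ solve $\nabla V(t)=-b\xi e_1$, so that $\|t\|=(b|\xi|/\alpha)^{1/(\alpha-1)}$. We have $|W(s)-W(o)|\le b(|\xi|+|\xi'|)\|s\|$, and $W(s)-W(o)\to-\langle\nabla V(t),s\rangle$ as $\varepsilon\downarrow0$. By dominated convergence,
$$
\frac{f(t)}{\Psi(o)X(t)}\longrightarrow\int e^{-B(s)}\,ds,\qquad B(s)=V(t-s)-V(t)+\langle\nabla V(t),s\rangle .
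$$
The Hessian of $V$ at $x$ is at least $\alpha\|x\|^{\alpha-2}$ times the identity. Moreover, $\|t-rs\|\ge\|t\|/4$ for a set of $r\in[0,1]$ of measure at least $3/5$. Taylor's formula therefore gives
$$
B(s)\ge\alpha\|s\|^2\int_0^1(1-r)\|t-rs\|^{\alpha-2}dr\ge c_1\|t\|^{\alpha-2}\|s\|^2 .
$$
Here and below, the constants $c_j>0$ depend only on $\alpha$ and $d$. By Lemma 1 and Fatou's lemma,
$$
\liminf_{\varepsilon\downarrow0}\lambda(\Psi)\ge c_2\,\mathbb E\|t\|^{d(\alpha-2)/2}=c_3\,b^{\,d(\alpha-2)/(2\alpha-2)} .
$$
The right-hand side tends to infinity with $b$. ∎
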